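# Approximating the consecutive ones polytope by inequalities with a bounded number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oswald and Reinelt showed that inequalities with at most $n!/2$ nonzero rows describe the consecutive ones polytope with $n$ columns. We determine how much is lost if only $k$ rows are allowed. For $n^2\le k\le n!/(\log n)^{2n}$, the worst-case ratio between the relaxed and the true maximum of a linear function is $1+n\,k^{-1/2+o(1)}$. Hence, for $\varepsilon$ below a fixed negative power of $\log n$, the number of rows needed to guarantee the ratio $1+\varepsilon$ is $\min\{n^2/\varepsilon^2,n!\}^{1+o(1)}$.

*Keywords:* Consecutive ones problem; Polytopes; Trivial lifting; Integrality gap

## 1. Introduction

A 0/1-matrix has the *consecutive ones property*, or *is C1P*, if under some ordering of its columns the ones of every row form an interval. Given a real $(m,n)$-matrix $B$, the *weighted consecutive ones problem* asks for a C1P matrix $x$ maximizing $B\circ x=\sum_{i,j}b_{ij}x_{ij}$. The problem is NP-hard [4].

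Oswald and Reinelt [11] proved that every facet of the associated polytope involves at most $n!/2$ rows. This gives a linear program of polynomial size for fixed $n$, but the degree of the polynomial is enormous.

Here we ask how far the number $n!/2$ can be reduced if a factor $1+\varepsilon$ in the objective is tolerated. A standard sampling argument shows that $O(n^2\log^2 n/\varepsilon^2)$ rows suffice for $0<\varepsilon\le1$. Our main contribution is a nearly matching lower bound for all $\varepsilon$ below a fixed negative power of $\log n$. Neither the exponent of $n$ nor that of $1/\varepsilon$ can be lowered, and sampling remains essentially optimal until it uses $(n!)^{1-o(1)}$ rows. Sections 3–5 construct the instances, and Section 6 combines the bounds.

## 2. The $k$-row relaxation

Let $P^{m,n}_{\mathrm{C1}}$ be the convex hull of the C1P $(m,n)$-matrices. We write $P$ when the size is clear. The following result is contained in Theorem 4 and the proof of Corollary 2 of [11].

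**Theorem 1** (Oswald and Reinelt). *For $n\ge2$, every facet-defining inequality of $P^{m,n}_{\mathrm{C1}}$ has at most $n!/2$ nonzero rows.*

For a set $K$ of rows, $x_K$ denotes the corresponding submatrix of $x$. We put $\operatorname{opt}(B)=\max\{B\circ x\mid x\in P\}$ and $|B|=\sum_{i,j}|b_{ij}|$.

**Definition 1.** The *$k$-row relaxation* $R_k^{m,n}$ consists of all $x$ with $x_K\in P$ whenever $|K|\le k$. Its *gap* $\gamma(n,k)$ is the supremum of $B\circ x/\operatorname{opt}(B)$ over all $m$, all $x\in R_k^{m,n}$ and all $B$ with $\operatorname{opt}(B)>0$.

Thus $R_k^{m,n}$ is described by all valid inequalities with at most $k$ nonzero rows. The gap is nonincreasing in $k$. It is nondecreasing in $n$, since we can append zero columns.

**Example 1.** Let

$$B=\begin{pmatrix}1&1&-1\\1&-1&1\\-1&1&1\end{pmatrix},\qquad x=\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$

Any two rows of $x$ are C1P, and $\operatorname{opt}(B)=5$. So $\gamma(3,2)\ge6/5$, whereas $\gamma(3,3)=1$ by Theorem 1.

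Facets of $P$ and their trivial lifting are studied in [9,10]. Pfetsch, Rinaldi and Ventura [12] test local cuts for a variant of the problem. We know of no published asymptotic bounds on $\gamma(n,k)$. The closest work is that of Dey, Molinaro and Wang [5], who bound the distance between a polytope and its closure under sparse inequalities by sampling, and give lower bounds for random polytopes. Related upper bounds appear as no-dimensional Helly theorems [1,7], whose optimality for general convex sets is treated in [8]. These results give no lower bounds for the specific polytope $P$.

For an ordering $\pi$ of the columns and a row $b$, let $h_\pi(b)$ be the largest sum of $b$ over a possibly empty interval of $\pi$. We call it the *value* of the row. As in [11],

$$\operatorname{opt}(B)=\max_\pi\sum_i h_\pi(b_i).$$

Throughout, $\log$ has base 2 and $t^+=\max\{t,0\}$. We begin with the sampling bound.

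**Theorem 2.** *If $k\ge n^2$, then $\gamma(n,k)\le1+(1+\ln n)\,n/\sqrt k$.*

**Proof.** Let $w_i=\sum_jb_{ij}^+$ and $W=\sum_iw_i$. We may discard rows with $w_i=0$. Matrices with only one nonzero column are C1P, so $W\le n\operatorname{opt}(B)$.

Draw $k$ rows independently with probabilities $w_i/W$. Each draw of $i$ adds $Wb_i/(kw_i)$ to row $i$ of an initially zero matrix $\tilde B$. For $x\in R_k^{m,n}$ we have $B\circ x=\mathbb E(\tilde B\circ x)\le\mathbb E\operatorname{opt}(\tilde B)$.

Now $\operatorname{opt}(\tilde B)=(W/k)\max_\pi Y_\pi$, where $Y_\pi$ is a sum of independent variables in $[0,1]$ and has mean at most $\mu=k\operatorname{opt}(B)/W\ge k/n$. For $0<s\le1$ we have $\mathbb Ee^{sY_\pi}\le e^{(s+s^2)\mu}$. Therefore $\mathbb E\max_\pi Y_\pi\le(1+s)\mu+\ln(n!)/s$. Divide by $\mu$ and take $s=n/\sqrt k$. □

For lower bounds it suffices to satisfy the local conditions approximately.

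**Lemma 1.** *Let $\lambda\ge1$ and $\eta\ge0$. Suppose that for every $K$ with $|K|\le k$, the matrix $x_K$ is entrywise within $\eta$ of a point of $\lambda P$. If $\operatorname{opt}(B)>0$, then*

$$\gamma(n,k)\ge\frac{B\circ x-\eta|B|}{(\lambda+2n\eta)\operatorname{opt}(B)}.$$

**Proof.** A nonnegative matrix with row sums at most 1 lies in $P$, being a convex combination of matrices with at most a single one per row. Add $\eta$ to every entry of $x$ to obtain $x'$. Then $x'_K\in\lambda P+2n\eta P$, so $x'/(\lambda+2n\eta)\in R_k^{m,n}$. □

## 3. Parity systems

From now on $n$ is sufficiently large. In this section and the next we assume $n^2\le k\le2^{n^{1/3}}$ and put

$$N=\lfloor n/9\rfloor,\qquad d=\lceil5\log k\rceil,\qquad l=\lceil\log n\rceil+1,\qquad\theta=2l^2.$$

Variables take values $\pm1$, which we identify with the elements of $\mathbb F_2$ in the usual way. A *parity* is a product of distinct variables or the negative of such a product.

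We first need parities that can be biased locally but not globally. The use of expansion follows integrality gap constructions such as [3]. A bias of the order of $\sqrt{\text{variables}/\text{constraints}}$ is familiar from [2].

**Lemma 2.** *Let $N\le k_0\le k^2$. There are $\delta\le1/2$ with $\delta=\Omega(\sqrt{N/k_0}/d^2)$ and parities $\chi_1,\dots,\chi_I$, each on $2d$ coordinates of $z\in\{\pm1\}^{2N}$, with the following properties.*

*(i) For every $z$, $\frac1I\sum_i\chi_i(z)\le\delta/2$.*

*(ii) For every set $K$ of at most $k_0$ indices there is a distribution $\nu$ of $z$ that is uniform on any three coordinates and satisfies*

$$\bigl|\mathbb E_\nu F-\mathbb E[(1+\delta\chi_i)F]\bigr|\le k^{-10}$$

*whenever $i\in K$ and $F$ is a $[0,1]$-valued function of the variables of $\chi_i$ and one further variable. The second expectation is over uniform $z$.*

**Proof.** Put $t=2d$ and $s=\lfloor2^{-24}\lfloor N/d\rfloor\rfloor$, so that $s\ge t$. There are $d$-subsets $e_1,\dots,e_{2^d}$ of $\{1,\dots,N\}$ such that

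$$\text{for }2\le j\le s,\text{ any }j\text{ of them have a symmetric difference of size}>d+1.\tag{1}$$

Indeed, fix $d$ disjoint blocks of size $\lfloor N/d\rfloor$, and let each set pick a random element of each block. Among the $jd$ picks of $j$ given sets, each repeats an earlier one with conditional probability at most $2^{-24}$. So at least $jd/8$ repetitions occur with probability at most $2^{jd}2^{-3jd}$. Otherwise more than $3jd/4>d+1$ elements are picked exactly once. The total failure probability is at most $\sum_{j\ge2}2^{jd}2^{-2jd}<1$.

Let

$$V=64tN,\qquad M=\lceil Vk_0/s^2\rceil,\qquad\delta=1/(2\sqrt{tM}).$$

Then $V,M\le2^d$ and $M=O(d^3k_0/N)$, so $\delta$ has the stated order. Write $z=(u,y)$ with $u,y\in\{\pm1\}^N$, and let $\psi_v$ be the product of the coordinates in $e_v$. Our parities are

$$\chi_{va}=\sigma_{va}\psi_v(u)\psi_a(y),\qquad v\le V,\ a\le M,$$

with random signs $\sigma_{va}$. By Hoeffding's inequality, (i) fails with probability at most $2^{2N}e^{-VM\delta^2/8}=2^{2N}e^{-2N}<1$. Fix signs satisfying (i).

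Given $K$, let $k_v$ count its pairs with first index $v$, and put $q_v=\sqrt{k_v/M}\le1$. For $k_v>0$ define

$$f_v(y)=\frac1{2\sqrt{tk_v}}\sum_{a:(v,a)\in K}\sigma_{va}\psi_a(y),$$

and let $\bar f_v$ be its truncation to $[-1,1]$. By (1), any $t$ of the $\psi_a$ are independent. The $t$-th moment of the sum is therefore at most $(tk_v)^{t/2}$, and

$$\mathbb E|f_v-\bar f_v|\le\mathbb Ef_v^t\le2^{-t}\le k^{-10}.$$

Since $\sum_vq_v\le\sqrt{Vk_0/M}\le s$, there is a random set $T$ of at most $s$ indices containing each $v$ with probability $q_v$. Let $\nu$ have the density

$$\mathbb E_T\prod_{v\in T}\bigl(1+\psi_v(u)\bar f_v(y)\bigr).$$

Expand the product. By (1), each term other than 1 contains a parity on at least $d$ coordinates of $u$. So this is a probability density, and it is uniform on any three coordinates.

For $i=(v,a)$ and $F$ as in (ii), property (1) also gives

$$\mathbb E_\nu F=\mathbb EF+q_v\mathbb E[\psi_v(u)\bar f_v(y)F].$$

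Replacing $\bar f_v$ by $f_v$ changes this by at most $k^{-10}$. The terms with $a'\ne a$ then vanish by (1), and $\mathbb EF+\delta\,\mathbb E[\chi_{va}F]$ remains. □

Next we express parities by functions that single rows can compute.

**Definition 2.** A *literal* is a statement $z_v=1$ or $z_v=-1$. A *test* $(S,\alpha)$ consists of a set $S$ of literals and a positive integer $\alpha$. Its value is $1+(1-S(z)/\alpha)^+\in[1,2]$, where $S(z)$ counts the true literals in $S$.

**Lemma 3.** *For every parity $\chi$ on $r\ge1$ variables, some nonnegative combination of tests on these variables equals $c_r+\chi$. The constant $c_r$ and the sum $\Lambda_r$ of the coefficients depend only on $r$, and $\Lambda_r\le14r^2$.*

**Proof.** Choose a set $S$ of $r$ literals with $\chi=(-1)^{S(z)}$. Let $f(j)=(-1)^j+2(r-j)^2$. Its second differences lie in $\{0,8\}$, and $f(r-1)-f(r)\in\{0,4\}$. Hence on $\{0,\dots,r\}$ we have

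$$f(j)=f(r)+\sum_{\alpha=1}^r\mu_\alpha(\alpha-j)^+,\qquad0\le\mu_\alpha\le8.$$

Up to a constant, this represents $f(S(z))$ by tests with coefficient sum at most $8r^2$.

Now add $2(r^2-(r-S(z))^2)$, which is twice the number of ordered pairs from $S$ that are not both false. Each such event is a disjoint union of at most three events of the form "all literals of $S'$ are false", whose indicator is $(1-S'(z))^+$. This adds at most $6r^2$ to the coefficient sum. □

Finally we need a code.

**Lemma 4.** *There are a linear map $L:\mathbb F_2^{l^2}\to\mathbb F_2^{2N}$ and distinct $w_1,\dots,w_N\in\mathbb F_2^{l^2}$ with the following properties.*

*(i) For any $w\ne w'$, the words $Lw$ and $Lw'$ have both an agreement and a disagreement among any $\theta$ consecutive coordinates.*

*(ii) Prescribed values on $\theta$ coordinates are matched by fewer than $\theta$ of the words $Lw_g$.*

**Proof.** Since $(N+1)^{l-1}<2^{l^2}$, we can choose the $w_g$ greedily so that any $l$ are linearly independent. Choose $L$ uniformly at random. Then (i) fails with probability at most $2^{l^2}\cdot2N\cdot2^{1-\theta}=o(1)$.

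Any $l$ given words $Lw_g$ agree in a given coordinate with probability $2^{1-l}\le1/n$. So some $l$ of them agree in $\theta$ coordinates with probability at most $N^l(2N/n)^\theta=o(1)$. □

## 4. The gap for few rows

Lemma 2 accounts for one factor $n$ in the bound $n^2/\varepsilon^2$. To gain the second, we place $N$ copies of the parity system on the same columns. An address selects the active copy, and the code keeps all other copies at a small constant value. A set of $k$ rows can inspect only a few copies closely.

We use the following variables, in this order: $N$ *stations*, the $2N$ *data variables* of Lemma 2, another $N$ stations, and $l^2$ *address variables*. There is one column for each literal, and there are four further columns $o,o',*,o''$. These are at most $n$ columns. An assignment to all variables has the *standard ordering*

$$(\text{false literals in reverse order}),\ o,\ (\text{true literals in order}),\ o',\ *,\ o''.$$

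The assignment is *consistent* if the stations carry $Lw$, where $w$ is the address. For each station this requires that a certain parity on at most $\theta$ variables equals 1.

Consider a row with entries 1 in two columns $j,j'$, entries $-1/\alpha$ on a set $S$ of other columns, and zeroes elsewhere. If $r$ members of $S$ lie between $j$ and $j'$, its value is $1+(1-r/\alpha)^+$. We use such rows in two ways.

- With $\{j,j'\}=\{o,o'\}$ we obtain the *test row* of $(S,\alpha)$. In a standard ordering its value is that of the test.
- With $\alpha=1$ we obtain the *rule* "no member of $S$ lies between $j$ and $j'$". Its value is 2 if the rule holds and 1 otherwise. Two rules express that a given column lies between two others (cf. the betweenness constructions in [10]).

The two *guard rules* say that no column lies between $o'$ and $*$, and none between $*$ and $o''$.

To control the order with few rules we borrow the monotonicity test of [6]. Arrange the ordered variables in a balanced binary search tree. The $O(\log n)$ *rules of a variable* $v$ express two conditions:

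- Column $o$ lies between the two literals of $v$, and $o'$ does not.
- For each proper ancestor $u$ of $v$, both literals of the earlier of $u,v$ lie between the literals of the later one.

All rules hold in standard orderings. In an arbitrary ordering, call a variable *regular* if all its rules hold. It then has exactly one literal between $o$ and $o'$, which we regard as true. Its other literal is on the opposite side of $o$. Comparing two regular variables with their lowest common ancestor, regular or not, shows that on each side of $o$ their literals appear in the standard order.

Fix $k_0$ and the parities of Lemma 2. Let $\omega_v$ be the fraction of the $\chi_i$ involving the data variable $v$, so that $\sum_v\omega_v=2d$. Write $c=c_{2d}$ and $\Lambda=\Lambda_{2d}$, and note that $1\le c/\Lambda\le2$. A station literal is *positive for $g$* if it is true in $Lw_g$. The matrix $B$ has three kinds of rows.

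1. **Group rows.** For every $g\le N$, every $i\le I$ and every test $(S,\alpha)$ in the representation of $\chi_i$, group $g$ has a row with the entries
   - $1$ on the station literals positive for $g$,
   - $-N/\alpha$ on $S$,
   - $\theta$ on $*$,
   - $-4N$ on the other station literals and on $o,o',o''$,

   and zeroes elsewhere. If the test has coefficient $\mu$, the row is multiplied by $\mu/(I\Lambda)$. The multipliers in a group sum to 1.
2. **Check rows.** For each station we take the test rows representing its parity, with the coefficients of Lemma 3 multiplied by $3\theta^2$.
3. **Rule rows.** The rules of a station have multiplier $50\theta^4$, and those of a data variable $v$ have multiplier $N\omega_v$. The rules of address variables and the guard rules have multiplier $100\theta^4N$.

The check and rule rows have the same total value $U$ in the standard orderings of all consistent assignments. Put

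$$\beta=U+(N-1)\theta+N(c+\delta/2)/\Lambda.$$

Summing the multipliers shows that $\beta\le N(\log k)^{O(1)}$ and $|B|\le n^3(\log k)^{O(1)}\le k^2$, uniformly in $k_0$.

**Lemma 5.** $\operatorname{opt}(B)\le\beta$.

**Proof.** Fix any ordering. Values of individual rows are given before applying their multipliers.

A *window* consists of $\theta$ station literals that lie on one side of $o$ and are consecutive among the station literals. Let $\rho_g$ count the windows all of whose members are positive for $g$. By Lemma 4(ii), each window is counted for fewer than $\theta$ groups.

An optimal interval of a row of group $g$ avoids all entries $-4N$. It therefore contains at most $\theta-1+\rho_g$ station literals. So the row has value at most $2\theta+\rho_g$. If the guard rules hold, the only such interval containing $*$ is $\{*\}$, and the value is at most $\theta+\rho_g$.

There are at most $4N$ windows, so all groups together contribute at most $6\theta N$. Test rows always have values in $[1,2]$, so the check rows of one station exceed their share of $U$ by at most $42\theta^4$. If a guard rule or a rule of an address variable fails, the total is thus at most

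$$U-100\theta^4N+84\theta^4N+6\theta N\le\beta.$$

We may now assume that these rules hold. Let $w$ be the address. Call a station *faulty* if it is irregular or its value disagrees with $Lw$. Let $f$ count the faulty stations, and let $\omega$ be the sum of $\omega_v$ over the irregular data variables.

An irregular station loses at least $50\theta^4-42\theta^4$ in its rule and check rows. A regular faulty station loses $6\theta^2$, and the other stations contribute exactly their share of $U$. Hence the check and rule rows contribute at most

$$U-6\theta^2f-N\omega.\tag{2}$$

A window formed by $\theta$ consecutive nonfaulty stations spells a piece of $Lw$ or of its complement. By Lemma 4(i), it is not counted for any $g$ with $w_g\ne w$. Every other window contains one of the $2f$ literals of faulty stations, or two successive nonfaulty literals between which a faulty station is skipped. There are at most $f$ such pairs on each side of $o$. This leaves at most $4f\theta$ windows, and so

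$$\sum_{g:w_g\ne w}\rho_g\le4\theta^2f.\tag{3}$$

Suppose that $w_g=w$. Let $z$ be the values of the data variables, chosen arbitrarily for irregular ones. Consider the row of group $g$ for a test $(S,\alpha)$ of $\chi_i$, and assume first that all variables of $\chi_i$ are regular. If an optimal interval meets nonfaulty stations of both station blocks, it contains all true literals of $S$, and its sum is at most $2N-NS(z)/\alpha$. Otherwise its sum is at most $N+f$. So the value of the row is at most $N$ times the value of the test, plus $f$.

For the remaining indices $i$, which form a fraction of at most $\omega$, we use the bound $2N$. By Lemmas 2(i) and 3, group $g$ contributes at most

$$N(c+\delta/2)/\Lambda+f+N\omega.\tag{4}$$

Adding (2), (3), (4) and $(N-1)\theta$ gives at most $\beta$. If no $w_g$ equals $w$, then (4) is replaced by the smaller term $\theta$. □

**Theorem 3.** *There is an absolute constant $C_1$ such that, for large $n$ and $n^2\le k\le2^{n^{1/3}}$,*

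$$\gamma(n,k)\ge1+\frac n{\sqrt k\,(\log k)^{C_1}}.$$

**Proof.** Let $Q\ge1$ be a fixed power of $\log k$ with $8\Lambda\beta\le QN$ for all admissible $k_0$. Take $k_0=\lceil Qk/N\rceil$. Then $N\le k_0\le k^2$ and $\delta\ge n/(\sqrt k\,(\log k)^{O(1)})$.

For a group $g$ and data $z$, consider the standard ordering of the consistent assignment with address $w_g$. Define a C1P matrix $X^g(z)$ by choosing intervals as follows.

- A rule row takes the interval spanned by its two positive entries.
- A check row takes the better of $\{o\}$ and the interval from $o$ to $o'$.
- A row of a group other than $g$ takes $\{*\}$.
- A row of group $g$ takes the better of the intervals from the first true station literal to the $N$-th and to the $2N$-th.

Ties go to the shorter interval. In a row of group $g$ belonging to $\chi_i$, each entry of $X^g(z)$ depends only on the variables of $\chi_i$ and on the variable of its own column. Every other entry depends on at most three data variables.

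Define $x^g$ as $\mathbb E[(1+\delta\chi_i(z))X^g(z)]$ on the rows of group $g$ belonging to $\chi_i$, and as $\mathbb EX^g(z)$ on all other rows. Let $x=\frac1N\sum_gx^g$. Since $\mathbb E[(1+\delta\chi_i)(c+\chi_i)]=c+\delta$, we get

$$B\circ x=\beta+N\delta/(2\Lambda)\ge\beta(1+4\delta/Q).$$

We have $x^g\in(1+\delta)P$. To see this, draw $z$ uniformly and keep each row of $X^g(z)$ with probability $(1+\delta\chi_i(z))/(1+\delta)$ or $1/(1+\delta)$, according to its type. Replace the other rows by zero rows. The result is C1P and has mean $x^g/(1+\delta)$.

Now let $|K|\le k$. If $K$ contains at most $k_0$ rows of group $g$, then Lemma 2(ii) puts $x^g_K$ entrywise within $k^{-10}$ of $\mathbb E_\nu X^g_K\in P$. At most $k/k_0\le N/Q$ groups violate this condition. So Lemma 1 applies with $\lambda=1+\delta/Q$ and $\eta=k^{-10}$. Both $\eta|B|/\beta$ and $2n\eta$ are at most $\delta/Q$, and therefore

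$$\gamma(n,k)\ge\frac{1+3\delta/Q}{1+2\delta/Q}\ge1+\frac\delta{2Q}.\qquad\square$$

## 5. The gap for many rows

There are only $2^{O(n)}$ standard orderings. To get close to $n!$ rows we work with the set $\Omega$ of all orderings, equipped with the uniform distribution. Inner products and norms of functions on $\Omega$ refer to this distribution, and $h(b)$ is the function $\pi\mapsto h_\pi(b)$.

We first show that single rows correlate with functions that are spread over very many directions.

**Lemma 6.** *Let $2\le p\le n/2$ divide $n$. For an absolute constant $C_0$, put $\kappa=n^{-C_0p}$ and $D=p^nn^{-C_0p}$. There is a random pair $(b,\varphi)$ with at most $p^nn!$ values, where $b$ is a row with $|b|\le1$ and $\varphi:\Omega\to[-1,1]$ has mean zero, such that*

*(i) the distribution of $b$ is invariant under column permutations;*

*(ii) $\langle h(b),\varphi\rangle\ge\kappa$ always holds;*

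*(iii) $\mathbb E\langle F,\varphi\rangle^2\le\|F\|_2^2/D$ for every fixed function $F$.*

**Proof.** Select $p$ marker columns $\mu_0,\dots,\mu_{p-1}$. Let $\mathcal E\subseteq\Omega$ be the event that every $\mu_t$ is in position $tn/p+1$. Its probability is at least $n^{-p}$.

On $\mathcal E$, for each of the $r=n-p$ other columns $j$, let $z_j$ be the index of the last marker before $j$. Then $z$ is uniform on the set $Z$ of vectors in $\{0,\dots,p-1\}^r$ using all symbols equally often. As $|Z|$ is the largest multinomial coefficient, $|Z|\ge p^r/(r+1)^p\ge p^nn^{-2p}$. Also $|Z|\ge2$.

Let $\zeta$ be a primitive $p$-th root of unity. For $a\in\{0,\dots,p-1\}^r$ put $f_a(z)=\operatorname{Re}\zeta^{a\cdot z}+\operatorname{Im}\zeta^{a\cdot z}$. For uniform $a$, the mean of $f_a(z)f_a(z')$ is 1 if $z=z'$ and 0 otherwise. Thus every function $G$ on $Z$ satisfies

$$\mathbb E_a\bigl(\mathbb E_z[Gf_a]\bigr)^2=\mathbb E_z[G^2]/|Z|.\tag{5}$$

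In particular, the variance of $f_a$ on $Z$ has mean $1-1/|Z|\ge1/2$. It is at most 2, so it is at least $1/4$ for at least a seventh of all $a$. Choose $a$ uniformly among these.

Let $\varphi=(f_a-\mathbb E_zf_a)/3$ on $\mathcal E$ and $\varphi=0$ elsewhere. Then $\|\varphi\|_2^2\ge n^{-p}/36$. Given $F$, let $G$ be its centered conditional expectation given $z$ within $\mathcal E$. We have $\langle F,\varphi\rangle=\Pr(\mathcal E)\,\mathbb E_z[Gf_a]/3$ and $\mathbb E_zG^2\le\|F\|_2^2/\Pr(\mathcal E)$. So (5) gives (iii).

Put $W=pn$ and $S_t=\sum_{j:z_j<t}a_j<W$. For $\alpha_0\in\{0,1\}$ and $\alpha_1,\dots,\alpha_{p-1}\in\{0,\dots,W\}$, define the row $b^\alpha$ with entry $W+\alpha_0$ on $\mu_0$, entry $\alpha_t-\alpha_{t-1}$ on $\mu_t$ for $t\ge1$, and entry $-a_j$ on every other column $j$. On $\mathcal E$ all its prefix sums are nonnegative. Some optimal interval is therefore a prefix ending at a marker, and

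$$h(b^\alpha)=W+\max\Bigl\{\alpha_0,\ \max_{t\ge1}(\alpha_t-S_t)\Bigr\}.$$

The difference between the cases $\alpha_0=1$ and $\alpha_0=0$ is the indicator of "$S_t\ge\alpha_t$ for all $t\ge1$".

Since $a\cdot z=(p-1)\sum_ja_j-\sum_{t\ge1}S_t$, the restriction of $\varphi$ to $\mathcal E$ is a function of $(S_1,\dots,S_{p-1})$. By inclusion–exclusion, it is a linear combination of the $h(b^\alpha)$ whose absolute coefficients sum to at most $(2W)^p$. Taking inner products with $\varphi$, we find an $\alpha$ with

$$|\langle h(b^\alpha),\varphi\rangle|\ge(2nW)^{-p}/36.$$

Let $b=b^\alpha/((p+2)W)$, and change the sign of $\varphi$ if necessary. This gives (ii). Finally, relabel the columns uniformly at random, which gives (i) and preserves (ii) and (iii). □

Take $M$ independent copies $(b_i,\varphi_i)$ of this pair, and let $\Phi$ be the set of possible values of $\varphi$. Let $X_{ij}(\pi)$ indicate whether column $j$ lies in the optimal interval for $b_i$, with a fixed tie-breaking rule. Then $X(\pi)$ is C1P. Put also $X_{i0}=1$, and let $e$ range over all pairs $(i,j)$ with $0\le j\le n$. For a threshold $\tau>0$ define

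$$c(e,i)=\begin{cases}\langle X_e,\varphi_i\rangle&\text{if }|\langle X_e,\varphi_i\rangle|>\tau,\\0&\text{otherwise.}\end{cases}$$

We would like to perturb the uniform distribution by $\sum_{i\in J}\varphi_i$ for an arbitrary set $J$. This sum may be as large as $|J|$, and its many small correlations with the $X_e$ may accumulate. The next lemma removes both difficulties. It uses Maurey's empirical method [13], in the spirit of work on random subsets of orthogonal systems [14,15].

**Lemma 7.** *Let $\ell=n^2$, $\tau\le1$ and $M\le D\tau^2$. With probability at least $0.9$, both of the following hold.*

*(i) For each $e$, at most $2\ell$ indices $i$ have $c(e,i)\ne0$.*

*(ii) For each $J\subseteq\{1,\dots,M\}$ there is a function $g$ with $\|g\|_\infty\le32\ell\sqrt{|J|}$ such that*

$$\Bigl|\langle X_e,g\rangle-\sum_{i\in J}c(e,i)\Bigr|\le64\ell^2\tau\quad\text{for all }e.$$

**Proof.** Note that $2^\ell\ge\max\{2|\Omega|,2M(n+1),4|\Phi|\}$. A sum $Y$ of independent variables in $[0,1]$ satisfies $\mathbb E2^Y\le e^{\mathbb EY}$, and hence

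$$\Pr(Y>2\mathbb EY+t)\le2^{-t}.\tag{6}$$

We first establish two properties of the sample. Fix $e$ and condition on the pair defining $X_e$. In the following sum, the terms of the other pairs have total mean at most $M/(D\tau^2)\le1$. By (6), outside an event of probability $2^{2-\ell}$,

$$\sum_i\min\{\langle X_e,\varphi_i\rangle^2/\tau^2,1\}\le2\ell\quad\text{for all }e.\tag{7}$$

This implies (i).

Call a subset of $\Phi$ *$r$-simple* if it has the form

$$\Psi=\Bigl\{\varphi\in\Phi:\ \Bigl|\frac Ar\sum_{s=1}^r\pm\varphi(\pi_s)-\frac1r\sum_{s=1}^r\pm\langle X_{e_s},\varphi\rangle\Bigr|>\xi\Bigr\}$$

with real $A,\xi$. There are at most $2^{2r\ell}$ choices of the $\pi_s$, the $e_s$ and the signs. Fix one, and condition on the at most $r$ pairs defining the $X_{e_s}$. The set $\Psi$ is then determined by the face containing $(A,\xi)$ in an arrangement of $2|\Phi|$ lines. This gives at most $8|\Phi|^2+1\le2^{2\ell}$ sets. Apply (6) to the remaining pairs with $t=5r\ell$. Outside an event of probability $\sum_{r\ge1}2^{-r\ell}$, we obtain

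$$|\{i:\varphi_i\in\Psi\}|\le2M\Pr(\varphi\in\Psi)+6r\ell\tag{8}$$

for all $r\ge1$ and all $r$-simple $\Psi$, where $\varphi$ is a fresh copy.

Assume (7) and (8). Take real numbers $y_e$ with $\sum_e|y_e|=1$, and put

$$F=\sum_ey_eX_e,\qquad A=\|F\|_1,\qquad c_i=\sum_ey_ec(e,i).$$

For an integer $r\ge1$ let $\xi_1=A\sqrt{2\ell/r}$ and $\xi_2=\tau/r$. We claim that

$$|c_i|\le2\xi_1+2\xi_2\quad\text{for all but at most }16r\ell\text{ indices }i.\tag{9}$$

We approximate $F$ in two ways. First draw $r$ orderings $\pi_s$ with probabilities proportional to $|F|$. By Hoeffding's inequality and $2|\Phi|e^{-\ell}<1$, some outcome satisfies

$$\Bigl|\frac Ar\sum_s\operatorname{sgn}(F(\pi_s))\varphi(\pi_s)-\langle F,\varphi\rangle\Bigr|\le\xi_1\quad\text{for all }\varphi\in\Phi.\tag{10}$$

If $A=0$, any orderings will do.

Second, draw $r$ indices $e_s$ with probabilities $|y_e|$, and write

$$F'=\frac1r\sum_s\operatorname{sgn}(y_{e_s})X_{e_s}=\sum_ey'_eX_e,\qquad u_i=\sum_e(y_e-y'_e)\bigl(\langle X_e,\varphi_i\rangle-c(e,i)\bigr),$$

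where $y'$ is the empirical coefficient vector. Then $\mathbb E\|F-F'\|_2^2\le1/r$, and (7) gives $\mathbb E\sum_iu_i^2\le2\ell\tau^2/r$. Fix an outcome in which both quantities are at most twice these bounds.

Let $\Psi$ be the $r$-simple set given by the two samples and $\xi=\xi_1+\xi_2$. By (10), its members satisfy $|\langle F-F',\varphi\rangle|>\xi_2$. Lemma 6(iii) and Markov's inequality give $M\Pr(\varphi\in\Psi)\le2r$. We discard

- the at most $10r\ell$ indices with $\varphi_i\in\Psi$, counted by (8);
- the at most $4r\ell$ indices with $|u_i|>\xi_2$;
- the at most $2r\ell$ indices with $c(e_s,i)\ne0$ for some $s$.

Each remaining index satisfies $c_i=\langle F-F',\varphi_i\rangle-u_i$. By (10) and $\varphi_i\notin\Psi$, the inner product is at most $2\xi_1+\xi_2$ in absolute value. This proves (9).

Consequently the $s$-th largest $|c_i|$ is at most $16\ell A/\sqrt s+64\ell\tau/s$. For $s\le16\ell$ this follows from $|c_i|\le A+\tau$. For larger $s$, apply (9) with $16\ell r<s\le16\ell(r+1)$, so that $r\ge s/(32\ell)$. Summing over $s\le|J|$ and using $1+\ln M\le\ell$ gives

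$$\sum_ey_e\sum_{i\in J}c(e,i)\le32\ell\sqrt{|J|}\,\Bigl\|\sum_ey_eX_e\Bigr\|_1+64\ell^2\tau\sum_e|y_e|.$$

By homogeneity this holds for all $y$. The right-hand side is the support function of the compact convex set of vectors $(\langle X_e,g\rangle+\eta_e)_e$ with $\|g\|_\infty\le32\ell\sqrt{|J|}$ and $|\eta_e|\le64\ell^2\tau$. The separation theorem yields (ii). □

**Theorem 4.** *There is an absolute constant $C_2$ such that, for large $n$, integers $2\le p\le n/2$ and $1\le k\le p^nn^{-C_2p}$,*

$$\gamma(n,k)\ge1+n^{-C_2p}/\sqrt k.$$

**Proof.** We may assume that $p$ divides $n$. Otherwise we pass to $p\lfloor n/p\rfloor$ columns, which only affects $C_2$. Put

$$\tau=\frac\kappa{1000n\ell^2},\quad\rho=64\ell^2\tau,\quad\delta=\frac1{32\ell\sqrt{2\ell nk}},\quad M=\Bigl\lceil\frac{64\ell}{\delta^2\kappa^2}\Bigr\rceil.$$

If $C_2$ is large enough, then $M\le D\tau^2$. Let $B$ have rows $b_1,\dots,b_M$, so that $0<\operatorname{opt}(B)\le|B|\le M$.

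By Lemma 6(i), $\mathbb Eh_\pi(b_i)$ does not depend on $\pi$. By Hoeffding's inequality, with probability at least $1-2|\Omega|e^{-2\ell}$ all sums $\sum_ih_\pi(b_i)$ are within $\sqrt{\ell M}$ of their common mean. In this case

$$\sum_i\langle h(b_i),1\rangle\ge\operatorname{opt}(B)-2\sqrt{\ell M}\ge\operatorname{opt}(B)-\delta\kappa M/4.\tag{11}$$

For $i'\ne i$ we have $\mathbb E|c((i,j),i')|\le\mathbb E\langle X_{ij},\varphi_{i'}\rangle^2/\tau\le\tau/M$. So with probability at least $7/8$,

$$\sum_{i,j}|b_{ij}|\sum_{i'\ne i}|c((i,j),i')|\le8\tau M.\tag{12}$$

Fix a sample satisfying (11), (12) and the conclusions of Lemma 7. For every matrix position $e$ define

$$x_e=\langle X_e,1\rangle+\delta\sum_{i=1}^Mc(e,i).$$

Lemma 6(ii) gives $\sum_jb_{ij}c((i,j),i)\ge\kappa-\tau$. Together with (11) and (12), this yields

$$B\circ x\ge\operatorname{opt}(B)+\delta M(3\kappa/4-9\tau).$$

Let $|K|\le k$. Let $J$ consist of all $i$ with $c(e,i)\ne0$ for some position $e$ in the rows $K$. Then $|J|\le2\ell nk$, so the function $g$ of Lemma 7 satisfies $1+\delta g\ge0$. As the $\varphi_i$ have mean zero, the index $e=(1,0)$ gives $|\langle1,g\rangle|\le\rho$. Hence the average of $(1+\delta g(\pi))X_K(\pi)$ over $\Omega$ lies in $(1+\delta\rho)P$, and it is entrywise within $\delta\rho$ of $x_K$. By Lemma 1,

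$$\gamma(n,k)\ge\frac{1+\delta(3\kappa/4-9\tau-\rho)}{1+3n\delta\rho}\ge\frac{1+\delta\kappa/2}{1+\delta\kappa/5}\ge1+\frac{\delta\kappa}4.$$

Since $\delta\kappa=n^{-O(p)}/\sqrt k$, the theorem follows. □

## 6. The number of rows needed

Together, the two constructions match Theorem 2 over almost the whole range below the bound of Theorem 1. The terms $o(1)$ below tend to zero as $n\to\infty$, uniformly in $k$ and $\varepsilon$.

**Theorem 5.** *For $n^2\le k\le n!/(\log n)^{2n}$,*

$$\gamma(n,k)=1+n\,k^{-1/2+o(1)}.$$

*Moreover, there is an absolute constant $C$ such that, for large $n$ and $n^2\le k\le2^n$,*

$$\frac n{\sqrt k\,(\log k)^C}\le\gamma(n,k)-1\le\frac{(1+\ln n)\,n}{\sqrt k}.$$

**Proof.** The upper bounds follow from Theorem 2. For $k\le2^{n^{1/3}}$ the lower bound is Theorem 3. For $2^{n^{1/3}}<k\le2^n$ we apply Theorem 4 with $p=4$ and use $n\le(\log k)^3$.

For larger $k$ in the stated range take $p=\lceil2k^{1/n}\rceil\le3n/\log^2n$. Then $p^n\ge2^nk$ and $n^{C_2p+1}=2^{O(n/\log n)}$. So Theorem 4 applies, and since $k>2^n$ its loss factor is $k^{O(1/\log n)}$. □

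**Corollary 1.** *Let $0\le\varepsilon\le(\log n)^{-C-1}$. The least $k$ with $\gamma(n,k)\le1+\varepsilon$ is*

$$\min\{n^2/\varepsilon^2,\ n!\}^{1+o(1)},$$

*where $n^2/0=\infty$.*

**Proof.** Let $k^*$ denote the minimum. The upper bound follows from Theorems 1 and 2.

For the lower bound fix $0<\sigma<1$ and put $k=\max\{n^2,\lfloor(k^*)^{1-\sigma}\rfloor\}$. If $k=n^2$, Theorem 5 gives $\gamma(n,k)-1\ge(2\log n)^{-C}>\varepsilon$ for large $n$. Otherwise $k\le(n!)^{1-\sigma}$ lies in the range of Theorem 5, and

$$\gamma(n,k)-1=n\,k^{-1/2+o(1)}>n/\sqrt{k^*}\ge\varepsilon$$

for large $n$. In both cases more than $k$ rows are needed. □

## 7. Concluding remarks

Our gap refers to the maximization form of the problem. In the minimization form, $B$ describes the matrix having ones where $b_{ij}>0$, with switching costs $|b_{ij}|$. The minimum cost is $\sum b_{ij}^+-\operatorname{opt}(B)\le n\operatorname{opt}(B)$. Our lower bounds on the relative error therefore carry over with the loss of a factor $n$. We make no such claim for the upper bound.

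We have not determined the gap for $k<n^2$. In particular, it remains open whether a fixed small $\varepsilon$ already requires $n^{2-o(1)}$ rows. It would also be interesting to find the corresponding trade-off when the number of rows is fixed and the inequalities may use only $k$ columns.
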